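# Total variation error bounds for sampling in two-stage integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study totally unimodular integer recourse models with complete recourse and independent, continuously distributed right-hand sides. We show that the total variation error bound $U$ of the shifted LP-relaxation approximation also governs the error of sampling. First, up to an absolute factor, the bound holds for individual scenarios, apart from sub-Gaussian fluctuations of size $L$, the Euclidean norm of the bounds on the dual multipliers. Hence, with $n$ scenarios and $d$ first-stage variables, sampling only the approximation error has accuracy $(U+L)\sqrt{d/n}$, however large the variances are. All rates are up to logarithmic factors. Second, for log-concave densities and a compact convex first-stage set, the bias plus the expected optimality gap of ordinary sampling is at most of order $Sd/n+\sqrt{S\min\{S,U\}\,d/n}$, where $S$ measures the spread of the recourse costs. For i.i.d. samples with $n\ge d$ this order cannot be improved. If the right-hand sides have a common standard deviation, then $SU$ is bounded independently of it. The better of the two methods then has error of order at most $n^{-1/2}$ at every level of variability, which proves a complementarity previously observed in numerical experiments.

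## 1 Introduction

We study the two-stage integer recourse model

$$\eta^*:=\min_{x\in X}G(x),\qquad G(x):=\mathbb E[g(x,\omega)],\tag{1}$$

where

$$g(x,\omega):=cx+v(\omega-Tx),\qquad v(s):=\min\{qy: Wy\ge s,\ y\in\mathbb Z_+^{n_2}\}.\tag{2}$$

Only the right-hand side $\omega\in\mathbb R^m$ is random. Except in Section 4.4, we assume the following.

- **(A1)** $W$ is totally unimodular (TU), and $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ is non-empty, bounded and different from $\{0\}$.
- **(A2)** The components $\omega_i$ are independent, with finite means and densities $f_i$ of finite total variation $|\Delta|f_i$.
- **(A3)** $X$ is non-empty and compact.

The quality of $x\in X$ is measured by its optimality gap $\theta(x):=G(x)-\eta^*$.

There are two standard ways to approximate (1). The first replaces $G$ by a convex function $\hat G$. For the shifted LP-relaxation approximation, every minimizer $\hat x$ satisfies $\theta(\hat x)\le U$, where

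$$U:=\sum_{i=1}^m\lambda_i^*\,h(|\Delta|f_i),\qquad \lambda_i^*:=\max_{\lambda\in\Lambda}\lambda_i,\qquad h(t):=\begin{cases}t/8,&t\le4,\\ 1-2/t,&t\ge 4.\end{cases}$$

The second draws a sample $\omega^1,\dots,\omega^n$ and minimizes $G_n(x):=n^{-1}\sum_jg(x,\omega^j)$. This gives a value $\eta_n^*$ and a measurable minimizer $x_n^*$. We call

$$e_n:=\mathbb E[G(x_n^*)-\eta_n^*]=\mathbb E[\theta(x_n^*)]+\big(\eta^*-\mathbb E[\eta_n^*]\big)\tag{3}$$

the *sampling error*. Both terms on the right are nonnegative. The second is the bias of the multiple replications procedure (MRP) [21].

Chapter 5 of Romeijnders [22] compares the two approaches numerically. It concludes that they are complementary: convex approximations work well when variability is large, and modest samples work well when it is small. Generic sampling bounds support this only weakly. For a fixed model with standard deviations $\sigma\ge1$ they are of order $\sigma/\sqrt n$, while $U$ is typically of order $1/\sigma$. At $\sigma=n^{1/4}$, neither guarantees more than $n^{-1/4}$.

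We show that $U$ itself controls the error of sampling. Let $d\ge1$ bound the dimension of the affine hull of $TX$, and let $R$ be the $\ell_\infty$-diameter of $TX$. Define

$$\ell:=\log\big(3mn(R+1)\big),\qquad \delta:=\sqrt{d\ell/n},\qquad L:=\Big(\sum_i(\lambda_i^*)^2\Big)^{1/2}.$$

Our first result is an exponential version of the total variation error bound (Theorem 2). It implies that correcting $\hat G$ by a sample of the approximation error gives expected uniform error $O((U+L)\delta)$ (Theorem 3). No variance appears in this bound. When $L=O(U)$, it is the product of the error bound and the Monte Carlo rate.

Our second result concerns ordinary sampling and needs one more assumption.

- **(A4)** $X$ is convex, and each $f_i$ is log-concave, with standard deviation $\sigma_i$.

Under (A4), define

$$S:=\max_{\lambda\in\Lambda}\Big(\sum_i\lambda_i^2(1+\sigma_i)^2\Big)^{1/2}.$$

Theorem 4 shows that, for $U\le S$,

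$$e_n=O\big(S\delta^2+\sqrt{SU}\,\delta\big).\tag{4}$$

Theorem 5 shows that for i.i.d. sampling with $n\ge d$ both terms are necessary, up to logarithmic factors.

For a common $\sigma\ge1$, the quantity $S$ grows like $\sigma$ and $U$ decays like $1/\sigma$. Ignoring logarithms, the bound (4) therefore stays at order $n^{-1/2}$ until $\sigma$ reaches $\sqrt n$. At that point $U$ has itself dropped to $n^{-1/2}$, so the two methods together cover every $\sigma$.

All upper bounds hold for both i.i.d. sampling and Latin hypercube sampling (LHS). We write $C$ for absolute constants, which may change from line to line and have not been optimized.

Section 2 reviews earlier work and the tools we use. Section 3 treats sampling of the approximation error. Section 4 treats sampling of the original model and includes an extension to general mixed-integer recourse. Section 5 concludes.

## 2 Literature review

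### 2.1 Convex approximations and their error bounds

Convex approximations originate in the work of Klein Haneveld et al. [15] on simple integer recourse. Under (A1), LP duality gives $v(s)=V(\lceil s\rceil)$, where $V(s):=\max_{\lambda\in\Lambda}\lambda s$. With $e$ the all-one vector, the shifted LP-relaxation approximation is

$$\hat v(s):=V(s+e/2),\qquad \hat g(x,\omega):=cx+\hat v(\omega-Tx),\qquad \hat G(x):=\mathbb E[\hat g(x,\omega)].$$

**Theorem 1** ([24]; [22, Theorem 5.1]). *Under (A1) and (A2), $\|G-\hat G\|_\infty\le U/2$.*

Writing $\hat\theta(x):=\hat G(x)-\hat G(\hat x)$, it follows that

$$\theta(\hat x)\le U\qquad\text{and}\qquad\hat\theta(x)\le\theta(x)+U,\quad x\in X.\tag{5}$$

Bounds for general mixed-integer recourse are given in [23, 4, 17]. They concern the expectation of $g-\hat g$ under a density. As noted in [5], total variation bounds say nothing useful about discrete distributions, so they do not apply to a sampled model.

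### 2.2 Sampling methods

The MRP of Mak et al. [21] estimates $\theta(x)$ by averaging independent copies of $G_n(x)-\eta_n^*$. For a candidate $x_n^*$ computed from a separate sample, the expected estimate is $e_n$.

Sample size bounds for integer models appear in [16, 1, 10], and limit theorems in [13]. In such bounds the term of order $n^{-1/2}$ is multiplied by a measure of the spread of the costs, or by a Lipschitz constant and a diameter. A bias of order $1/n$ is known asymptotically under smoothness and second-order growth conditions [25]. We assume neither.

The experiments in [22] use LHS. Here $\omega^j_i:=F_i^{-1}((\pi_i(j)-\nu_{ij})/n)$, where $F_i$ is the distribution function of $\omega_i$, the $\pi_i$ are uniform random permutations, and the $\nu_{ij}$ are uniform on $(0,1)$, all independent. For either sampling scheme we write $P\varphi:=\mathbb E[\varphi(\omega)]$ and $P_n\varphi:=n^{-1}\sum_j\varphi(\omega^j)$. In both cases $\mathbb E[P_n\varphi]=P\varphi$.

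### 2.3 Probabilistic tools

We use the following known facts.

**(F1)** [8] Let $Y$ have independent components. If changing $Y_i$ changes $\varphi(Y)$ by at most $a_i$, then $\log\mathbb E e^{t(\varphi-\mathbb E\varphi)}\le t^2\sum_ia_i^2/8$. If instead each $Y_i$ lies in an interval of length $b$ and $\varphi$ is convex and $a$-Lipschitz, then the same quantity is at most $Ct^2a^2b^2$ (Talagrand's inequality).

**(F2)** If $a>0$ and $\mathbb E e^{aY_k}\le1$ for $k=1,\dots,N$, then $\mathbb E\max_kY_k\le(\log N)/a$.

**(F3)** [9] For $a_{jk}\ge0$ and a uniform random permutation $\pi$ of $\{1,\dots,n\}$,

$$\mathbb E\prod_ja_{j\pi(j)}\le\prod_j\Big(n^{-1}\sum_ka_{jk}^2\Big)^{1/2}.$$

**(F4)** [6, 7, 20] Let $\xi$ have independent log-concave components with mean 0 and variance 1. Their densities are at most 1, and $\mathbb P(|\xi_i|>r)\le e^{1-r}$. There is an absolute constant $\kappa$ such that, for locally Lipschitz $\varphi$ with median $\mu$,

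$$\operatorname{Var}\varphi(\xi)\le\kappa^2\,\mathbb E|\nabla\varphi(\xi)|^2\qquad\text{and}\qquad\mathbb E|\varphi(\xi)-\mu|\le\kappa\,\mathbb E|\nabla\varphi(\xi)|.$$

Several ideas in our proofs come from elsewhere. The change of variables in Lemma 1 is Minty's parametrization of a monotone map; see [2]. The combined method in Section 3.3 is a control variate, as used for stochastic linear programs in [14].

Lemma 4 is a variance inequality of a type known in optimal transport [12, 19, 18]. We need a constant that is free of the dimension and of the diameter of the support, so we give a proof, using the $L^2$ method as in [11]. Deriving fast rates from such an inequality is standard in learning theory [3].

## 3 Sampling the approximation error

Let $\rho_x(\omega):=g(x,\omega)-\hat g(x,\omega)$. Pointwise, we only know that $|\rho_x|\le\frac12\sum_i\lambda_i^*$. Moving a single $\omega_i$ may change all dual multipliers at once, so (F1) does not apply with constants of order $\lambda_i^*$. We show that $\rho_x$ is nevertheless of order $U+L$.

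### 3.1 Error bound for a single scenario

The main step bounds a Hessian determinant by total variations.

**Lemma 1.** *Let $Y$ have independent components with densities $p_i$ of bounded variation. Let $F:\mathbb R^m\to\mathbb R$ be smooth and convex, with $0\le\partial_iF\le\lambda_i^*$. Then, for $t\ge0$,*

$$\mathbb E\det\big(I+t\nabla^2F(Y)\big)\le\prod_{i=1}^m\Big(1+\tfrac12t\lambda_i^*|\Delta|p_i\Big).$$

*Proof.* Write $p_i=p_i^+-p_i^-$, where $p_i^\pm$ are non-decreasing, each with total increase $|\Delta|p_i/2$. Define

$$\bar p_i(w):=p_i(w)+p_i^-(w)-p_i^-(w-t\lambda_i^*).$$

Then $\int\bar p_i=1+\frac12t\lambda_i^*|\Delta|p_i$, and $p_i(y)\le\bar p_i(w)$ whenever $0\le w-y\le t\lambda_i^*$.

The map $\Phi(y):=y+t\nabla F(y)$ is the gradient of a strictly convex function and is therefore injective. It satisfies $0\le\Phi_i(y)-y_i\le t\lambda_i^*$. A change of variables gives

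$$\int\det\nabla\Phi(y)\prod_ip_i(y_i)\,dy\le\int\det\nabla\Phi(y)\prod_i\bar p_i(\Phi_i(y))\,dy\le\prod_i\int\bar p_i.\qquad\square$$

**Theorem 2.** *Under (A1) and (A2), for every $x$ and every $t\in\mathbb R$,*

$$\mathbb E\exp\big(t\rho_x(\omega)\big)\le\exp\big(6|t|U+t^2L^2\big).\tag{6}$$

*In particular, $\mathbb P(|\rho_x(\omega)|>6U+r)\le2e^{-r^2/(4L^2)}$ for $r\ge0$, and*

$$\log\mathbb E\exp\big(t(\rho_x-P\rho_x)\big)\le Ct^2(U+L)^2.\tag{7}$$

*Proof.* Put $s:=\omega-Tx$, $K:=\lceil s\rceil$ and $Y:=s+e/2-K$, so that $\rho_x=V(K)-V(K+Y)$. Given $K$, the $Y_i$ are independent and lie in $[-\frac12,\frac12]$. By (F1),

$$\mathbb E\big[e^{t\rho_x}\mid K\big]\le\exp\big(t\,\mathbb E[\rho_x\mid K]+t^2L^2/8\big).\tag{8}$$

Let $Y'$ be uniform on $[-\frac12,\frac12]^m$ and independent of $K$. Let $w_i(K_i)\in[0,\frac12]$ be the $L^1$ distance between the conditional distribution function of $Y_i$ and the distribution function of $Y_i'$. Coupling these variables through their quantiles gives

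$$\big|\mathbb E[\rho_x\mid K]\big|\le A+\Gamma,\qquad A:=\sum_i\lambda_i^*w_i(K_i),\qquad\Gamma:=\mathbb E[V(K+Y')\mid K]-V(K).\tag{9}$$

Here $\Gamma\ge0$ by Jensen's inequality. We bound $A$ and $\Gamma$ separately, for $t\ge0$.

*The term $A$.* For $f$ of bounded variation on $(0,1)$ and $a\in(0,1)$,

$$\int_0^af-a\int_0^1f=-\int_{(0,1)}\min\{a,r\}\,(1-\max\{a,r\})\,df(r).$$

The kernel integrates over $a$ to $r(1-r)/2\le1/8$. We apply this to the density of $s_i$ on each unit interval and sum. This yields

$$\mathbb E w_i(K_i)\le\min\{|\Delta|f_i/8,\,1/2\}\le h(|\Delta|f_i).$$

Hence, by (F1),

$$\mathbb E e^{tA}\le\exp(tU+t^2L^2/32).\tag{10}$$

*The term $\Gamma$.* Let $Z$ be an independent standard normal vector and let $F(y):=\mathbb E V(y+Z)$. Then $F$ satisfies the assumptions of Lemma 1. Write $H:=\nabla^2F(K+Y')$. Jensen's inequality, convexity of $V$ and Gaussian integration by parts give

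$$\begin{aligned}\Gamma&\le\mathbb E[V(K+Y'+Z)-V(K)\mid K]\\&\le\mathbb E[(Y'+Z)\cdot\nabla V(K+Y'+Z)\mid K]\\&=\mathbb E[Y'\cdot\nabla F(K+Y')+\operatorname{tr}H\mid K].\end{aligned}$$

Integration by parts in $Y_i'$ turns $Y_i'\,\partial_iF$ into $(\frac18-\frac12Y_i'^2)H_{ii}\le\frac18H_{ii}$. Therefore

$$\Gamma\le\tfrac98\,\mathbb E[\operatorname{tr}H\mid K].\tag{11}$$

Since $\partial_k\partial_iF(y)=\mathbb E[Z_k\,\partial_iV(y+Z)]$, Bessel's inequality gives

$$\sum_k(\partial_k\partial_iF(y))^2\le\operatorname{Var}\partial_iV(y+Z)\le(\lambda_i^*)^2/4.$$

Thus $\operatorname{tr}H^2\le L^2/4$. Applying $\log(1+a)\ge a-a^2/2$ to the nonnegative eigenvalues of $tH$, we get

$$e^{t\operatorname{tr}H}\le e^{t^2L^2/8}\det(I+tH).$$

The components of $K+Y'$ are independent. Their densities $p_i$ are step functions with

$$|\Delta|p_i=\sum_k\big|\mathbb P(K_i=k+1)-\mathbb P(K_i=k)\big|\le\min\{2,|\Delta|f_i\}\le8h(|\Delta|f_i).$$

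Lemma 1 now gives

$$\mathbb E e^{t\operatorname{tr}H}\le\exp(4tU+t^2L^2/8).\tag{12}$$

*Conclusion.* By the Cauchy–Schwarz and Jensen inequalities, (10)–(12) imply

$$\mathbb E e^{t(A+\Gamma)}\le\big(\mathbb E e^{2tA}\big)^{1/2}\big(\mathbb E e^{(9t/4)\operatorname{tr}H}\big)^{1/2}\le\exp\Big(\tfrac{11}2tU+\tfrac{97}{256}t^2L^2\Big).$$

Together with (8) and (9), this proves (6). The tail bound follows from Markov's inequality.

For (7), let $\zeta:=(\rho_x-P\rho_x)/(U+L)$. By (6) and Theorem 1, $\mathbb E e^{t\zeta}\le e^{7|t|+t^2}$. This is at most $e^{8t^2}$ for $|t|\ge1$. For $|t|\le1$, use $e^{t\zeta}\le1+t\zeta+t^2e^{|\zeta|}$ and $\mathbb E e^{|\zeta|}\le2e^8$. $\square$

### 3.2 Properties of the sample

The next lemma lets us treat both sampling schemes at once.

**Lemma 2.** *Under (A2), for i.i.d. sampling and for LHS, every measurable $\varphi$ satisfies*

$$\mathbb E e^{nP_n\varphi}\le(Pe^{2\varphi})^{n/2}.$$

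*Proof.* For i.i.d. sampling this is the Cauchy–Schwarz inequality. For LHS we show that $\mathbb E\prod_j\psi_j(\omega^j)\le\prod_j(P\psi_j^2)^{1/2}$ for all $\psi_j\ge0$.

If $m=1$, apply (F3) with $a_{jk}$ the mean of $\psi_j$ over stratum $k$, and then Jensen's inequality. For $m>1$, condition on all coordinates but the first and apply the case $m=1$. This replaces each $\psi_j$ by $(\mathbb E_{\omega_1}\psi_j^2)^{1/2}$, and induction on $m$ completes the proof. $\square$

Next we reduce $X$ to finitely many points. Let $L_0:=\max_{\lambda\in\Lambda}|\lambda|$. Then $L_0\le L$, and $L_0\le S$ under (A4).

**Lemma 3.** *Under (A1)–(A3), $X$ can be partitioned into at most $e^{2d\ell}$ cells $B$, with associated functions $O_B$, such that for $x,x'\in B$*

$$|v(\omega-Tx)-v(\omega-Tx')|+|\hat v(\omega-Tx)-\hat v(\omega-Tx')|\le O_B(\omega),$$

*and*

$$\epsilon_n:=\mathbb E\max_B\,(P_n+P)O_B\le6L_0\delta.$$

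*Proof.* The function $z\mapsto z-\mathbb E\lceil\omega_i-z\rceil$ is continuous and increasing, and it grows by 2 over every unit interval. So at most $2mn(R+1)$ points cut the range of $(Tx)_i$ into intervals $[a_i,b_i]$ with

$$b_i-a_i+\mathbb E\big[\lceil\omega_i-a_i\rceil-\lceil\omega_i-b_i\rceil\big]\le\frac1{mn}.$$

The cut points define $M\le2m^2n(R+1)$ hyperplanes. These divide an affine space of dimension at most $d$ into at most $(2M+1)^d\le e^{2d\ell}$ relatively open faces. The cells are the non-empty preimages of these faces in $X$.

For a cell $B$, choose a box $[a,b]$ of the above form that contains $TB$. Define

$$Y_B:=\sum_i\big(\lceil\omega_i-a_i\rceil-\lceil\omega_i-b_i\rceil\big),\qquad O_B:=L_0\big(\sqrt{Y_B}+1/n\big).$$

The summands of $Y_B$ are independent and take values in $\{0,1\}$, and $PY_B\le1/n$. Since $V$ is $L_0$-Lipschitz, $O_B$ bounds the stated differences.

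By Lemma 2, $\mathbb E e^{nP_nY_B}\le e^{(e^2-1)/2}\le e^4$. Hence (F2) gives

$$\mathbb E\max_BP_nY_B\le(2d\ell+4)/n\le6\delta^2.$$

Jensen's inequality and $n^{-1/2}\le\delta$ now yield $\epsilon_n\le(\sqrt6+3)L_0\delta$. $\square$

### 3.3 Error bounds for the sampled and combined models

Let $\hat G_n(x):=P_n\hat g(x,\cdot)$. We define the *combined approximation*

$$\tilde G_n(x):=\hat G(x)+G_n(x)-\hat G_n(x).$$

It keeps the convex part exact and samples only $\rho_x$. Since $\mathbb E\tilde G_n(x)=G(x)$, it can take the place of $G_n$ in the MRP.

**Theorem 3.** *Under (A1)–(A3), for i.i.d. sampling and for LHS,*

$$\mathbb E\sup_{x\in X}|G_n(x)-\hat G_n(x)|\le6U+CL\delta,\tag{13}$$

$$\mathbb E\sup_{x\in X}|\tilde G_n(x)-G(x)|\le C(U+L)\delta.\tag{14}$$

*In particular, the analogue of $e_n$ for $\tilde G_n$ is at most $C(U+L)\delta$.*

*Proof.* We have $G_n-\hat G_n=P_n\rho_x$ and $\tilde G_n-G=(P_n-P)\rho_x$. Choose one point in each cell of Lemma 3. Restricting the suprema to these points changes their expectations by at most $6L\delta$.

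By (6) and Lemma 2, for $t>0$,

$$\mathbb E\exp(\pm ntP_n\rho_x)\le\exp\big(n(6tU+2t^2L^2)\big).$$

By (F2), the expected maximum of $|P_n\rho_x|$ over the chosen points is at most $6U+2tL^2+3\delta^2/t$. Taking $t=\delta/L$ proves (13). The same argument with (7) and $t=\delta/(U+L)$ proves (14). $\square$

**Remark 1.** Inequality (13) is a total variation error bound for the sampled distribution. It is informative even when $n$ is much smaller than $d$. If all $\lambda_i^*\le1$ and $|\Delta|f_i\le\tau$, then $d\le m$ gives an error per row of at most $\frac34\tau+C\sqrt{\ell/n}$. The size of the model enters only through $\ell$.

**Remark 2.** Theorem 3 allows integer first-stage variables, infinite variances, and components of very different scales. The terms subtracted in $\tilde G_n$ are optimal values of $n$ linear programs. They can be modeled by complementary slackness, so the number of additional integer variables remains proportional to $n$. We make no claim about running times.

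## 4 Sampling the integer recourse model

We now turn to $e_n$, where the convex part $\hat g$ is sampled as well. Its fluctuations can be of order $S$. However, differences in cost between near-optimal decisions fluctuate much less.

### 4.1 Variance of cost differences

**Lemma 4.** *Let $\xi$ be as in (F4). Let $F:\mathbb R\times\mathbb R^m\to\mathbb R$ be convex and Lipschitz, and $S$-Lipschitz in its second argument. Define*

$$D:=F(1,\xi)-F(-1,\xi),\qquad J:=\mathbb E\big[F(1,\xi)+F(-1,\xi)-2F(0,\xi)\big].$$

*Then $\log\mathbb E e^{t(D-\mathbb ED)}\le Ct^2SJ$ for $|t|\le1/(4\kappa S)$.*

*Proof.* Let $\varphi$ be $a$-Lipschitz with median $\mu$. Applying the last inequality of (F4) to $\operatorname{sign}(\varphi-\mu)|\varphi-\mu|^k$ gives

$$\mathbb E|\varphi-\mu|^k\le k\kappa a\,\mathbb E|\varphi-\mu|^{k-1},\qquad k\ge2.\tag{15}$$

We first prove that

$$\operatorname{Var}D\le56\kappa SJ.\tag{16}$$

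Mollify $F$, and replace $\xi$ by $(\xi+\varepsilon Z)/\sqrt{1+\varepsilon^2}$ with $Z$ an independent standard normal vector. Both operations preserve the assumptions, and (16) passes to the limit. We may thus assume that $F$ is smooth with bounded first and second derivatives, and that $\xi$ has density $e^{-\Psi}$ with $\Psi$ smooth and convex.

Let $\mathcal Aw:=\operatorname{tr}\nabla^2w-\nabla\Psi\cdot\nabla w$ for smooth, compactly supported $w$. Let $\|\cdot\|$ denote the $L^2$ norm under the law of $\xi$, with the Frobenius norm for matrices. Integration by parts gives $\mathbb E[\varphi\mathcal Aw]=-\mathbb E[\nabla\varphi\cdot\nabla w]$ and

$$\|\mathcal Aw\|^2=\|\nabla^2w\|^2+\mathbb E[\nabla w^\top\nabla^2\Psi\,\nabla w]\ge\|\nabla^2w\|^2.$$

By (F4), $\|\nabla w\|^2=-\mathbb E[(w-\mathbb Ew)\mathcal Aw]\le\kappa\|\nabla w\|\|\mathcal Aw\|$, so $\|\nabla w\|\le\kappa\|\mathcal Aw\|$.

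Fix the first argument $\tau$ of $F$, and let $\nabla$ act on $\xi$. Another integration by parts gives

$$\mathbb E[\nabla w^\top\nabla^2F\,\nabla w]=-\mathbb E[(\nabla F\cdot\nabla w)\mathcal Aw]-\mathbb E[\nabla F^\top\nabla^2w\,\nabla w]\le2\kappa S\|\mathcal Aw\|^2.$$

Joint convexity implies $(\nabla\partial_\tau F\cdot\nabla w)^2\le\partial_\tau^2F\cdot\nabla w^\top\nabla^2F\,\nabla w$. Hence

$$\big(\mathbb E[\partial_\tau F\,\mathcal Aw]\big)^2\le2\kappa S\,\mathbb E[\partial_\tau^2F]\,\|\mathcal Aw\|^2.$$

The functions $\mathcal Aw$ are dense in the mean-zero subspace of $L^2$ [11]. Therefore $\operatorname{Var}\partial_\tau F\le2\kappa S\,\mathbb E\partial_\tau^2F$.

Let $D':=F(\frac12,\xi)-F(-\frac12,\xi)$. Since $J=\int_{-1}^1(1-|\tau|)\,\mathbb E\partial_\tau^2F\,d\tau$, we obtain

$$\operatorname{Var}D'\le\int_{-1/2}^{1/2}\operatorname{Var}\partial_\tau F\,d\tau\le4\kappa SJ.$$

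Next, $D-2D'=J_+-J_-$, where $J_\pm:=F(\pm1,\xi)+F(0,\xi)-2F(\pm\frac12,\xi)$. By convexity, $J_\pm\ge0$ and $\mathbb E[J_++J_-]\le J$. The function $D-2D'$ is $6S$-Lipschitz, and a median minimizes the mean absolute deviation. So (15) with $k=2$ gives $\operatorname{Var}(D-2D')\le12\kappa SJ$. As $(4+\sqrt{12})^2\le56$, this proves (16).

Finally, let $\mu$ be a median of $D$, so that $\mathbb E(D-\mu)^2\le2\operatorname{Var}D$. Iterating (15) gives

$$\mathbb E|D-\mu|^k\le k!\,(2\kappa S)^{k-2}\operatorname{Var}D,\qquad k\ge2.$$

For $|t|\le1/(4\kappa S)$, summing the exponential series yields

$$\mathbb E e^{t(D-\mu)}\le1+t\,\mathbb E(D-\mu)+2t^2\operatorname{Var}D.$$

The lemma follows from (16). $\square$

### 4.2 Error bound

We first relate $S$, $U$ and $L$. A log-concave density is unimodal, so $|\Delta|f_i=2\sup f_i$. Moreover, $1/(\sqrt{12}\,\sigma_i)\le\sup f_i\le1/\sigma_i$. The lower bound holds for every density, and the upper bound is part of (F4). Since $\min\{t/8,1/2\}\le h(t)\le\min\{t/8,1\}$, we have

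$$\frac1{14(1+\sigma_i)}\le h(|\Delta|f_i)\le\frac5{4(1+\sigma_i)}.\tag{17}$$

Together with $\lambda_i^*(1+\sigma_i)\le S$, this gives

$$L^2\le14\,SU.\tag{18}$$

**Theorem 4.** *Under (A1)–(A4), for i.i.d. sampling and for LHS:*

*(i) if $U\le S$, then $e_n\le C\big(S\delta^2+\sqrt{SU}\,\delta\big)$;*

*(ii) in all cases, $e_n\le C\ell S\delta$.*

*Proof.* (i) For $x\in X$, define

$$D_x:=g(x,\cdot)-\hat g(\hat x,\cdot)=\big(\hat g(x,\cdot)-\hat g(\hat x,\cdot)\big)+\rho_x.$$

Since $\hat x$ is deterministic, $e_n=\mathbb E[(P-P_n)D_{x_n^*}]$.

The function $\hat g$ is jointly convex, and it is $S$-Lipschitz in the variables $\xi_i:=(\omega_i-\mathbb E\omega_i)/\sigma_i$. We apply Lemma 4 along the line through $\hat x$ and $x$. Their midpoint lies in $X$, so $J\le\hat\theta(x)$. For $\rho_x$ we use (7), noting that $(U+L)^2\le CSU$ by (18) and $U\le S$.

The Cauchy–Schwarz inequality and Lemma 2 now give absolute constants $C_1,c_1>0$ such that

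$$\mathbb E\exp\big(nt(P-P_n)D_x\big)\le\exp\big(C_1nt^2S(\hat\theta(x)+U)\big),\qquad0<t\le c_1/S.$$

We may assume that $C_1c_1\le1/2$.

In each cell $B$ of Lemma 3, choose $x_B$ with $\hat\theta(x_B)\le\inf_B\hat\theta+U$. By (F2),

$$\mathbb E\max_B\Big[(P-P_n)D_{x_B}-C_1tS\big(\hat\theta(x_B)+U\big)\Big]\le\frac{2\delta^2}t.$$

If $x_n^*\in B$, then $\hat\theta(x_B)\le\theta(x_n^*)+2U$ by (5). Also, $\mathbb E\theta(x_n^*)\le e_n<\infty$ by (3). Therefore

$$e_n\le\epsilon_n+\frac{2\delta^2}t+C_1tS\,(e_n+3U).$$

The coefficient of $e_n$ on the right is at most $1/2$. Taking $t=\min\{c_1/S,\ \delta/\sqrt{SU}\}$ gives

$$e_n\le2\epsilon_n+C\big(S\delta^2+\sqrt{SU}\,\delta\big).\tag{19}$$

By Lemma 3 and (18), $\epsilon_n\le C\sqrt{SU}\,\delta$. This proves (i).

(ii) Let $\bar\omega_i$ be the projection of $\omega_i$ onto the interval $\mathbb E\omega_i+[-2\ell\sigma_i,2\ell\sigma_i]$. By (F4),

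$$\mathbb E\sup_x|g(x,\omega)-g(x,\bar\omega)|\le\sum_i\lambda_i^*(1+\sigma_i)e^{1-2\ell}\le S/n.$$

For fixed $x$, the variables $\lceil\bar\omega_i-(Tx)_i\rceil/(1+\sigma_i)$ are independent and lie in intervals of length $4\ell$. The cost $g(x,\bar\omega)$ is a convex, $S$-Lipschitz function of them. By (F1), its centered log-moment generating function is at most $Ct^2\ell^2S^2$.

Lemma 2 and (F2) bound the expected maximum of its sampling deviation, over one point per cell, by $C\ell S\delta$. Adding $2S/n$ for the projection and $\epsilon_n\le6S\delta$ proves (ii). $\square$

**Corollary 1 (complementarity).** *Under (A1)–(A4), for i.i.d. sampling and for LHS,*

$$\min\{\theta(\hat x),e_n\}\le\min\{U,e_n\}\le C\ell\sqrt{SU}\,\delta.$$

*If $1+\sigma_i\le a(1+\sigma_k)$ for all $i$ and $k$, then $SU\le\frac54aL\sum_i\lambda_i^*$. In that case the bound is uniform over the level of variability.*

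*Proof.* If $U\le S$, use Theorem 4(i) and $\min\{U,S\delta^2\}\le\sqrt{SU}\,\delta$. Otherwise use Theorem 4(ii). The last claim follows from (17) and $S\le L\max_i(1+\sigma_i)$. $\square$

The term of order $n^{-1/2}$ need not disappear as the variance grows.

**Example 1.** Let $g(x,\omega)=x+\lceil\omega-x\rceil^+$ and $X=[-\frac12,0]$. Let $\omega$ be uniform on $[0,k]$ for a positive integer $k$. Then $G$ is constant, while $g(0,\omega)-g(-\frac12,\omega)=\pm\frac12$ with equal probabilities. For i.i.d. sampling, Khintchine's inequality gives $\eta^*-\mathbb E\eta_n^*\ge1/(4\sqrt{2n})$, whatever the value of $k$.

### 4.3 Sharpness of the error bound

The geometric mean $\sqrt{SU}$ arises because non-convexity of size $U$ can create ties between decisions whose cost difference has standard deviation of order $\sqrt{SU}$. We construct a model with $2^d$ such decisions.

**Theorem 5.** *Let $0<u\le s/2$ and $1\le d\le n$, and consider i.i.d. sampling. Among the models satisfying (A1)–(A4) with*

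$$X=[0,1]^d,\quad m=3d,\quad S\le2s,\quad U\le2u,\quad L\le3u,\quad R\le100ns/u,$$

*(i) there is one with $\theta(\hat x)\ge u/2$ and $\eta^*-\mathbb E\eta_n^*\ge\frac18\sqrt{sud/n}$;*

*(ii) there is one with $\eta^*-\mathbb E\eta_n^*\ge\frac1{100}\big(sd/n+\sqrt{sud/n}\big)$.*

*Proof.* Put $\varepsilon:=u/(100n)$ and $r:=2u/d$. For $\beta\in(0,s]$, to be chosen below, define

$$b_{2k-1}(x):=\beta x_k,\qquad b_{2k}(x):=\beta(1-x_k),\qquad k=1,\dots,d.$$

Let $\zeta_1,\dots,\zeta_{2d}$ be standard Gumbel variables and let $\omega_1',\dots,\omega_d'$ be uniform on $[\frac32,2]$, all independent. Consider

$$g(x,\omega):=\varepsilon\max_{i\le2d}\Big\lceil\frac{s\zeta_i-b_i(x)}\varepsilon\Big\rceil+r\sum_{k=1}^d\big(x_k+\lceil\omega_k'-x_k\rceil^+\big).$$

This has the form (2). The recourse matrix is block diagonal with TU blocks $[e,-e]$ and $I$, and the costs are $(\varepsilon,-\varepsilon)$ and $re$. All densities are log-concave, and

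$$\Lambda=\Big\{\lambda\in\mathbb R_+^{2d}:\sum_i\lambda_i=\varepsilon\Big\}\times[0,r]^d.$$

The stated bounds on the parameters follow from

$$S^2=\Big(\varepsilon+\frac{\pi s}{\sqrt6}\Big)^2+dr^2\Big(1+\frac1{\sqrt{48}}\Big)^2,\qquad U\le u+2d\varepsilon,$$

$$L^2=2d\varepsilon^2+dr^2,\qquad R=\max\{1,\beta/\varepsilon\}.$$

Let $g^0$, $G^0$ and $G_n^0$ be obtained by deleting the round-up operator in the first term. Then $0\le g-g^0\le\varepsilon$.

*The expected costs.* Up to an additive constant, $\mathbb E\max_i(s\zeta_i-b_i)$ equals $s\log\sum_ie^{-b_i/s}$. Hence

$$G^0(x)=\text{const}+s\log\Big(\frac1d\sum_k\cosh\frac{\beta(x_k-\frac12)}s\Big)+r\sum_k\min\{x_k,1-x_k\}.$$

In particular, $G^0$ takes the same value at all vertices of $X$. Up to a constant, $\hat G$ is the same expression without the last sum, so $\hat x=e/2$.

The logarithm is concave, and $\log\cosh y-y^2/2$ is non-increasing in $|y|$. It follows that

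$$G^0(x)-G^0(0)\ge\sum_k\Big(r\min\{x_k,1-x_k\}-\frac{\beta^2}{2sd}x_k(1-x_k)\Big).\tag{20}$$

*The sampled costs.* Let $I_j$ be the index of the largest $\zeta_i$ in scenario $j$, and let $N_i:=\#\{j:I_j=i\}$. Choose the vertex $x'$ that sets $b_i=\beta$ for the member of each pair $\{2k-1,2k\}$ with the larger count. Ties are broken by a fixed rule.

At any vertex, the second term of $g^0$ equals $2rd$. For a fixed vertex, let $M_0$ and $M_1$ be the maxima of the $\zeta_i$ with $b_i=0$ and $b_i=\beta$, respectively. They are i.i.d., and their difference is standard logistic.

By symmetry, the conditional mean of $\max\{sM_0,sM_1-\beta\}$ given $I_j=i$ takes one value $A_0$ if $b_i=0$ and another value $A_1$ if $b_i=\beta$. These values are the same at every vertex, and

$$A_0-A_1=\mathbb E\min\{\beta,s|M_1-M_0|\}\ge\beta\,\mathbb P(|M_1-M_0|\ge1)\ge\beta/2.$$

Conditioning on $I_1,\dots,I_n$ therefore gives

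$$\mathbb E G_n^0(x')=G^0(0)-\frac{A_0-A_1}{2n}\sum_k\mathbb E|N_{2k-1}-N_{2k}|.$$

Each difference $N_{2k-1}-N_{2k}$ has second moment $\mu:=n/d\ge1$ and fourth moment at most $\mu+3\mu^2\le4\mu^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt\mu/2$. Thus

$$\mathbb E\eta_n^*\le G^0(0)-\frac\beta8\sqrt{d/n}+\varepsilon.\tag{21}$$

*Choice of $\beta$.* For (i), take $\beta=\sqrt{2su}$. The right-hand side of (20) is then nonnegative, and it equals $3u/4$ at $\hat x$. Hence $\eta^*\ge G^0(0)$ and $\theta(\hat x)\ge3u/4-\varepsilon\ge u/2$. The bound on the bias follows from (21), since $\varepsilon\le\sqrt{sud/n}/100$.

If $u\ge sd/n$, the same model proves (ii). Otherwise take $\beta=\frac s2\sqrt{d/n}$. Then (20) gives $\eta^*\ge G^0(0)-\beta^2/(8s)$. By (21), the bias is at least

$$\frac{sd}{32n}-\varepsilon\ge\frac{sd}{50n}.$$

Since $\sqrt{sud/n}\le sd/n$ in this case, (ii) follows. $\square$

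**Remark 3.** Taking $u=s/2$ shows that Theorem 4(ii) is also sharp up to logarithmic factors. Taking $s=2un/d$ in part (i) gives a model for which $\theta(\hat x)$ and $e_n$ are both at least a constant times $u$. By Theorem 3, the combined approximation has error $O(u\delta)$ on this model. It can therefore be better than both methods by an arbitrarily large factor.

### 4.4 General mixed-integer recourse

Total unimodularity is needed for the explicit parameters above, but the complementarity itself holds without it. Let

$$v(s):=\min\{qy:Wy\ge s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\}$$

be finite everywhere, with $W$ an integer matrix. We write $C_W$ for constants that depend only on these second-stage data.

The shifted LP-relaxation $\hat v$ of Romeijnders et al. [23] is a maximum of finitely many affine functions determined by these data. Under (A2) it satisfies

$$\|v-\hat v\|_\infty\le C_W,\qquad\|G-\hat G\|_\infty\le C_W\sum_i|\Delta|f_i;\tag{22}$$

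see [23, Theorem 5.1] and [4, Lemmas 2 and 8].

**Theorem 6.** *Suppose that this model satisfies (A2)–(A4), with a common standard deviation $\sigma\ge1$. Then, for i.i.d. sampling and for LHS,*

$$e_n\le C_W(\sigma\delta^2+\delta)\qquad\text{and}\qquad\min\{\theta(\hat x),e_n\}\le C_W\delta.$$

*Proof.* Put $S:=C_W\sigma$ and $U:=C_W/\sigma$. By (22), we can choose $C_W$ so large that (5) holds, $\hat g$ is $S$-Lipschitz in $\xi$, and $\|v-\hat v\|_\infty^2\le SU$. Hoeffding's lemma then bounds the left-hand side of (7) by $Ct^2SU$.

We use the cells and boxes $[a,b]$ from the proof of Lemma 3. Since $v$ is non-decreasing, its oscillation on a cell is at most $O_B:=v(\omega-a)-v(\omega-b)$. We have $b_i-a_i\le1/(mn)$, and the densities of $\omega-a$ and $\omega-b$ are at $L^1$ distance at most $\sum_i|\Delta|f_i\,(b_i-a_i)\le2/n$. Writing $v=\hat v+(v-\hat v)$, we obtain $0\le O_B\le M$ and $PO_B\le M/n$ for a constant $M=C_W$.

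By Lemma 2,

$$\mathbb E e^{nP_nO_B/M}\le\big(1+(e^2-1)/n\big)^{n/2}\le e^4,$$

so (F2) gives $\epsilon_n\le C_W\delta^2$. The derivation of (19) uses only these properties, and it yields the first claim. The second follows from $\theta(\hat x)\le C_W/\sigma$ and $\min\{1/\sigma,\sigma\delta^2\}\le\delta$. $\square$

## 5 Summary and conclusions

For TU models with complete recourse and independent right-hand sides of bounded-variation density, the total variation error bound controls the whole distribution of the approximation error. As a result, the bound carries over to sampled models, and the convex approximation can be combined with sampling to give error $O((U+L)\delta)$.

For log-concave densities and a compact convex first-stage set, ordinary sampling has error at most of order $Sd/n+\sqrt{S\min\{S,U\}\,d/n}$, up to logarithmic factors. For i.i.d. samples with $n\ge d$, this is the true worst-case order, again up to such factors. When $U\le S$, sampling starts to offer a better guarantee than the convex approximation at about $n=dS/U$. For a fixed model with common standard deviation $\sigma\ge1$, this threshold is of order $\sigma^2$. This gives a quantitative form to the complementarity reported in [22].

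These are worst-case statements, and either method may do much better on a particular model. Our lower bounds on the sampling error concern the bias under i.i.d. sampling; we have not shown that they hold for LHS. Dependent right-hand sides and random technology matrices, including the multiplicative investments of [22], are not covered.
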